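# Deciding Reachability in Finite-Domain Clocked Action Theories by Ordering Countdowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clocked basic action theories add dense time to the situation calculus through clocks that can be reset and compared with natural numbers. Hofmann, Schupp, and Lakemeyer proved that, with finitely many objects and complete initial information, one can decide whether a situation satisfying a clocked formula is reachable. Their proof transfers the region construction of timed automata and imports two of its properties. We give a short, self-contained proof under the same assumptions. It records only the order of the *countdowns* $k-c$, the times left until a clock $c$ shows a constant $k$, and the position of zero among them. Waiting never reorders countdowns, so a single midpoint argument both matches delays between equivalent states and makes the search finitely branching. The same argument decides whether a clocked Golog program over such a theory has a realization, and computes one if it does.

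## 1 Introduction

An agent acting in the physical world often has to decide when to act as well as what to do. If time is dense, then even a domain with finitely many objects offers infinitely many choices at every step, and exhaustive search is no longer a decision procedure.

Hofmann, Schupp, and Lakemeyer [12] studied this problem in the situation calculus (SC). They showed that the usual representation of time makes reachability undecidable, and proposed *clocked basic action theories* as an alternative. Their main theorem is that reachability of clocked formulas is decidable for these theories, given finitely many objects and complete initial information. They extended it to the realization of Golog programs.

Their proof uses the regions of Alur and Dill [1]. A region records the integer parts of the clocks up to a cutoff, which fractional parts vanish, and how the fractional parts are ordered. Waiting changes all of this: integer parts grow, fractional parts wrap around, and clocks cross the cutoff. Two facts therefore need an argument. Equivalent valuations must be able to match each other's delays, and a finite list of representative delays must be computable. Both are quoted in [12], from [1] and [13] respectively.

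We describe the clocks by quantities that waiting does not reorder. For a clock $c$ and a constant $k$, the *countdown* $k-c$ is the time left until $c$ shows $k$. A delay lowers all countdowns by the same amount. Hence it only matters which countdown the delay equals, or between which two it falls, and a midpoint represents each possibility. This gives both facts at once. The whole treatment of dense time is Lemma 9, which has one case for waiting and one for resets. We need no integer or fractional parts, no cutoff value, no time-successor procedure, no regression, and no result about timed automata.

Section 2 reviews earlier work and Section 3 recalls the formalism. Section 4 restates reachability in terms of states, and Section 5 proves the main theorem. Section 6 treats Golog programs, and Section 7 concludes. Three routine lemmas are proved in Appendix A.

## 2 Related Work

The model and both decidability theorems are due to Hofmann et al. [12]. Like them, we search forward and keep one representative of each class of a finite equivalence. One could instead compile a clocked theory into a timed automaton and apply [1], but this only moves the region argument into a citation. Zones offer another route [4]. Forward zone exploration needs an extrapolation or a simulation to terminate, and the termination of backward exploration is usually derived from regions.

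The partition of clock valuations that we use is known. It identifies valuations that agree on all bounded constraints $c\bowtie k$ and $c-d\bowtie k$, so it is the region partition for automata with diagonal constraints (see [3]). Our contribution is to present it as a single ordering of countdowns and to draw the short proof from that presentation. We have not found this argument in the literature.

Several of its ingredients have precedents. Dill [8] used timers that count down, and later work on timers still abstracts them by integer and fractional parts [5]. Closest in spirit, Figueira et al. [10] reduce timed automata to register automata by padding a timed word with the time points $t+1,t+2,\dots$ that follow each time stamp $t$. Quaas et al. [14] use the order of difference terms over fractional parts. Our reset case is the familiar observation that a reset turns a diagonal constraint into a one-clock constraint, as used by Gastin et al. [11]. Our wait case is the extension step of the back-and-forth argument for dense orders, with midpoints as test points as in Ferrante and Rackoff [9].

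For Golog, the finiteness of the set of remaining programs is known from Claßen and Lakemeyer [6]. We include a proof in the style of Antimirov's partial derivatives [2].

## 3 The Situation Calculus

We work in the setting of [12] and refer to [15] for background. The SC has sorts for objects, actions, situations, and time, the last being $\mathbb R$ with its standard interpretation. Situations are built from the initial situation $S_0$ by the function $\mathit{do}(a,s)$. A *fluent* takes objects and a situation as arguments. The *rigid* domain symbols are relations and functions on objects. The domain signature is finite. The action $\mathit{wait}(t)$ takes a real argument. All other actions take objects as arguments, and we call them *ordinary*.

A formula is *uniform in* $s$ if it refers to situations only through fluents with situation argument $s$; in particular, it does not mention $\mathit{Poss}$. We often suppress this argument and write $\phi[s]$ to restore it. A situation is *executable*, written $\mathit{Exec}(s)$, if each action leading to it was possible when it was performed.

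### 3.1 Clocked Basic Action Theories

Throughout, $\bowtie$ ranges over $<,\le,=,\ge,>$.

**Definition 1 (Clocked Formula [12]).** A formula is *clocked* if each of its atoms that contains a term of sort time has the form $f(\vec o,s)\bowtie k$ or $k\bowtie k'$, with $f$ a functional fluent and $k,k'\in\mathbb N$. It is *$K$-bounded* if all these constants are at most $K$.

**Definition 2 (Clocked BAT [12]).** In a *clocked basic action theory* (BAT) $\mathcal D$, all functional fluents are real-valued, and the axioms are the following.

1. The foundational axioms, by which the situations are exactly the finite action sequences.
2. Unique name and domain closure axioms for the actions and for a finite set $\mathcal O$ of objects.
3. A finite set $\mathcal D_0$ of sentences uniform in $S_0$, containing $f(\vec o,S_0)=0$ for each functional fluent $f$. Information is *complete*: $\mathcal D$ decides every ground fluent or rigid atom uniform in $S_0$.
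4. The axiom $\mathit{Poss}(\mathit{wait}(t),s)\equiv t\ge0$, and an axiom $\mathit{Poss}(A(\vec o),s)\equiv\phi_A(\vec o,s)$ for each ordinary action type $A$.
5. An axiom $R(\vec o,\mathit{do}(a,s))\equiv\phi_R(\vec o,a,s)$ for each relational fluent $R$.
6. For each functional fluent $f$, an axiom stating that
$$
f(\vec o,\mathit{do}(a,s))=\begin{cases}
f(\vec o,s)+t&\text{if }a=\mathit{wait}(t),\\
0&\text{if $a$ is ordinary and }\phi_f(\vec o,a,s),\\
f(\vec o,s)&\text{otherwise.}
\end{cases}
$$

The formulas $\phi_A,\phi_R,\phi_f$ are clocked and uniform in $s$, and $\phi_f$ contains no term of sort time.

The ground terms $f(\vec\rho)$, with $\vec\rho$ a tuple over $\mathcal O$, are the *clocks*. They form a finite set $\mathcal C$. We take $\mathcal D$ to be satisfiable, since otherwise it entails everything. The proof of Lemma 6 detects that case.

**Example 3.** Consider a reduced version of the coffee robot of [12, 15]. A clock $g$ is never reset, and a clock $b$ is reset when brewing starts. Brewing may end once $b\ge1$, and it yields strong coffee if $b\ge2$. These conditions are $2$-bounded.

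## 4 Reachability

A *query* is a clocked formula $\phi$ uniform in $s$ with no other free variable. It is *reachable* if
$$\mathcal D\models\exists s.\ \mathit{Exec}(s)\wedge\phi[s].$$
Fix $K\in\mathbb N$ such that the query and all $\phi_A,\phi_R,\phi_f$ are $K$-bounded. These formulas see only the current values of the fluents, so we may forget how a situation was reached.

**Definition 4 (States and Steps).** A *state* $z=(F,\nu)$ consists of a set $F$ of ground relational fluent atoms and a valuation $\nu:\mathcal C\to\mathbb R_{\ge0}$. We write $z\models\psi$ if $\psi$ is true when the fluents are read from $z$ and the rigid symbols have the meaning fixed by $\mathcal D$. The *initial state* $z_0$ consists of the atoms true in $S_0$ and the zero valuation.

An action $\alpha$ is *possible* in $z$ if $\alpha=\mathit{wait}(\tau)$ with $\tau\ge0$, or $\alpha=A(\vec\rho)$ with $z\models\phi_A(\vec\rho)$. In that case there is a *step* $z\xrightarrow{\alpha}(F',\nu')$, where
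$$F'=\{R(\vec\rho)\mid z\models\phi_R(\vec\rho,\alpha)\}$$
and $\nu'$ is given by item 6 of Definition 2.

Two actions are *similar* if they are equal or are both waits. Waiting may change relational fluents, but a clocked formula cannot mention the duration. This gives the following lemma.

**Lemma 5.** *Let $\psi(a)$ be a $K$-bounded clocked formula uniform in $s$, with no free variables besides $s$ and possibly an action variable $a$. Whether $(F,\nu)\models\psi(\alpha)$ depends only on $F$, on the truth values of $\nu(c)\bowtie k$ for $c\in\mathcal C$ and $k\in\{0,\dots,K\}$, and on $\alpha$ up to similarity. It is decidable when $\nu$ is rational.*

Steps restate the axioms, so paths of states correspond to executable situations.

**Lemma 6.** *The state $z_0$ and the rigid symbols can be computed from $\mathcal D$. In every model of $\mathcal D$, an action sequence leads to an executable situation iff it labels a path from $z_0$, and the last state of that path gives the fluent values in that situation. Hence a query is reachable iff some path from $z_0$ ends in a state that satisfies it.*

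## 5 Countdowns in the Situation Calculus

There are infinitely many states, and each allows infinitely many waits. One lemma will deal with both.

### 5.1 Ordering Countdowns

**Definition 7 (Countdown Equivalence).** A *countdown* is a term $k-c$ with $c\in\mathcal C$ and $k\in\{0,\dots,K\}$. Let $T$ consist of all countdowns and the term $0$. We write $u(z)$ for the value of $u\in T$ in the state $z$; it may be negative. States $z_1=(F_1,\nu_1)$ and $z_2=(F_2,\nu_2)$ are *equivalent*, written $z_1\approx z_2$, if $F_1=F_2$ and
$$u(z_1)\le v(z_1)\iff u(z_2)\le v(z_2)\qquad\text{for all }u,v\in T.$$

A class is determined by a set of ground atoms and a binary relation on the finite set $T$, so there are finitely many classes. Moreover, $c\bowtie k$ says the same as $0\bowtie k-c$. Lemma 5 therefore gives, for every $\psi$ as in that lemma,
$$z_1\models\psi(\alpha_1)\iff z_2\models\psi(\alpha_2)\qquad\text{if $z_1\approx z_2$ and $\alpha_1,\alpha_2$ are similar.}\tag{1}$$

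In a state $z$ we will try only a finite set $\mathit{Acts}(z)$ of actions. It consists of the ordinary ground actions, the action $\mathit{wait}(K+1)$, and the actions
$$\mathit{wait}\Big(\frac{u(z)+v(z)}2\Big)\qquad\text{for }u,v\in T\text{ with }0\le u(z)\le v(z).$$

**Example 8.** For the clocks of Example 3 and $K=2$, the following two valuations order $T$ in the same way.

| | $0-g$ | $0-b$ | $1-g$ | $0$ | $1-b$ | $2-g$ | $2-b$ |
|---|---|---|---|---|---|---|---|
| $b=0.5,\ g=1.2$ | $-1.2$ | $-0.5$ | $-0.2$ | $0$ | $0.5$ | $0.8$ | $1.5$ |
| $b=0.9,\ g=1.7$ | $-1.7$ | $-0.9$ | $-0.7$ | $0$ | $0.1$ | $0.3$ | $1.1$ |

In the first row, the delay $0.7$ falls between $1-b$ and $2-g$. In the second row, the midpoint of these two terms is $0.2$. Each delay moves the term $0$ into that gap and leaves the rest of the order unchanged.

Every step can be matched in this way.

**Lemma 9.** *Let $z_1\approx z_2$ and $z_1\xrightarrow{\alpha_1}z_1'$. Then there is a step $z_2\xrightarrow{\alpha_2}z_2'$ such that $\alpha_2\in\mathit{Acts}(z_2)$ is similar to $\alpha_1$ and $z_1'\approx z_2'$.*

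**Proof.** By (1), similar actions produce the same relational fluents from $z_1$ and $z_2$. Also by (1), an ordinary action is possible in both states or in neither, and it resets the same clocks in both. It remains to choose $\alpha_2$ so that $z_1'$ and $z_2'$ order $T$ alike.

*Case 1: $\alpha_1=\mathit{wait}(\tau_1)$.* Waiting for $\tau$ subtracts $\tau$ from every countdown. Comparisons between countdowns do not change, and each countdown compares with $0$ afterwards as it compared with $\tau$ before. So we need a delay $\tau_2$ that compares with each $w(z_2)$, for $w\in T$, as $\tau_1$ compares with $w(z_1)$.

If $\tau_1$ exceeds every $w(z_1)$, take $\tau_2=K+1$, since no term ever exceeds $K$. Otherwise choose $u,v\in T$ such that $u(z_1)$ is the greatest value $\le\tau_1$ and $v(z_1)$ is the least value $\ge\tau_1$. Because $0\in T$, the term $u$ exists and $u(z_1)\ge0$. Put
$$\tau_2=\frac{u(z_2)+v(z_2)}2.$$
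Either $u(z_1)=\tau_1=v(z_1)$, or $u(z_1)<\tau_1<v(z_1)$ and no term has a value strictly between $u(z_1)$ and $v(z_1)$. Since $z_2$ orders $T$ as $z_1$ does, the same alternative holds for $z_2$ and $\tau_2$, and $u(z_2)\ge0$. So $\tau_2$ is as required, and $\alpha_2=\mathit{wait}(\tau_2)$ belongs to $\mathit{Acts}(z_2)$.

*Case 2: $\alpha_1$ is ordinary.* Take $\alpha_2=\alpha_1$. Call a term *fixed* if it is $0$ or a countdown of a reset clock. A fixed term has the same value $j\in\{0,\dots,K\}$ in $z_1'$ and $z_2'$, and every other term keeps its old value. Thus the new states agree on how two fixed terms compare, and on how two other terms compare.

Finally, a fixed term of value $j$ compares with an unchanged countdown $k-c$ as $0$ compares with $(k-j)-c$. If $j\le k$, the latter is a comparison between two members of $T$, on which $z_1$ and $z_2$ agree. If $j>k$, then $(k-j)-c$ is negative in both states, because clocks are non-negative. ∎

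### 5.2 Decidability

Algorithm 1 searches forward from $z_0$ using the actions in $\mathit{Acts}$. It discards a state if it has already kept an equivalent one.

**Algorithm 1.** Search for a state that satisfies the query $\phi$.

```
V ← {z₀};  Open ← {z₀}
while Open ≠ ∅ do
    remove a state z from Open
    for all α ∈ Acts(z) that are possible in z do
        z′ ← the state reached from z by α
        if no member of V is equivalent to z′ then
            add z′ to V and to Open
return whether some member of V satisfies φ
```

**Theorem 10.** *Given a clocked BAT $\mathcal D$, with finitely many objects and complete initial information, and a clocked query $\phi$, one can decide whether $\mathcal D\models\exists s.\ \mathit{Exec}(s)\wedge\phi[s]$. If so, one can compute a witnessing action sequence with rational delays.*

**Proof.** All clock values and delays in Algorithm 1 are rational, so each operation is effective by Lemmas 5 and 6. The algorithm terminates because each $\mathit{Acts}(z)$ is finite and $V$ holds at most one state from each of the finitely many classes.

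Every state in $V$ was found along a path from $z_0$. Conversely, the last state of any path from $z_0$ is equivalent to a member of the final set $V$, by induction on the length of the path. This is clear for $z_0$. Suppose that $z_1\approx z_2\in V$ and $z_1\xrightarrow{\alpha_1}z_1'$. By Lemma 9, the expansion of $z_2$ produced a state $z_2'\approx z_1'$. The algorithm either kept $z_2'$ or already held an equivalent state.

By (1), some member of $V$ therefore satisfies $\phi$ iff some path from $z_0$ ends in a state that satisfies $\phi$. By Lemma 6, this holds iff $\phi$ is reachable. The path along which such a member was found is a witness. ∎

## 6 Realizing Golog Programs

A program restricts the order in which actions may occur. It contributes only finitely many control states, so no further reasoning about time is needed.

### 6.1 Golog Transition Semantics

The programs of [12] are the following fragment of ConGolog [7]:
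$$\delta::=\beta\ \big|\ \mathit{wait}()\ \big|\ \phi?\ \big|\ \delta;\delta\ \big|\ (\delta\mid\delta)\ \big|\ \pi x.\delta\ \big|\ \delta^*\ \big|\ \delta\parallel\delta .$$
Here $\beta$ is an ordinary action term, $\phi$ is a situation-suppressed clocked formula, and $x$ ranges over objects. A *clocked program* is such an expression without free variables. We write $\mathit{nil}$ for $\mathit{True}?$ and $\delta^x_\rho$ for the result of substituting $\rho$ for $x$. We choose $K$ so that it also bounds the tests.

The instruction $\mathit{wait}()$ may take any non-negative duration. Non-negativity is implicit in the transition rule of [12] and explicit in the proofs there.

In a situation $s$, the program $\delta$ may stop if $\mathit{Final}(\delta)$ holds. It may perform $\alpha$ and continue as $\delta'$ in $\mathit{do}(\alpha,s)$ if $\mathit{Poss}(\alpha,s)$ holds and $\delta'\in N(\delta)$. The table defines $\mathit{Final}$ and $N$ for given $s$ and $\alpha$, with program operators applied to sets elementwise. It restates the *Trans* and *Final* rules of [12].

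| $\delta$ | $\mathit{Final}(\delta)$ | $N(\delta)$ |
|---|---|---|
| $\beta$ | false | $\{\mathit{nil}\}$ if $\alpha=\beta$, else $\emptyset$ |
| $\mathit{wait}()$ | false | $\{\mathit{nil}\}$ if $\alpha$ is a wait, else $\emptyset$ |
| $\phi?$ | $\phi[s]$ | $\emptyset$ |
| $\delta_1;\delta_2$ | both are final | $N(\delta_1);\delta_2$, together with $N(\delta_2)$ if $\delta_1$ is final |
| $\delta_1\mid\delta_2$ | at least one is final | $N(\delta_1)\cup N(\delta_2)$ |
| $\pi x.\gamma$ | some $\gamma^x_\rho$ is final | $\bigcup_{\rho\in\mathcal O}N(\gamma^x_\rho)$ |
| $\gamma^*$ | true | $N(\gamma);\gamma^*$ |
| $\delta_1\parallel\delta_2$ | both are final | $(N(\delta_1)\parallel\delta_2)\cup(\delta_1\parallel N(\delta_2))$ |

### 6.2 Program Realization

**Definition 11 (Realization [12]).** An action sequence *realizes* $\delta$ if $\mathcal D$ entails that $\delta$ can perform this sequence from $S_0$ and then stop.

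**Lemma 12.** *Only finitely many programs can be obtained from a given program by repeated transitions.*

**Theorem 13.** *Given a clocked BAT, with finitely many objects and complete initial information, and a clocked program $\delta$, one can decide whether $\delta$ has a realization. If so, one can compute a realization with rational delays.*

**Proof.** The table refers to the situation only through tests, so it can be evaluated in a state. Consider pairs $(\gamma,z)$ of a program and a state. Let $(\gamma,z)\xrightarrow{\alpha}(\gamma',z')$ if $z\xrightarrow{\alpha}z'$ and $\gamma'\in N(\gamma)$, evaluated for $z$ and $\alpha$. Call $(\gamma,z)$ *final* if $\mathit{Final}(\gamma)$ holds in $z$. By Lemma 6, the realizations are exactly the labels of the paths from $(\delta,z_0)$ to final pairs.

Call two pairs equivalent if their programs are equal and their states are equivalent. By (1), equivalent states pass the same tests, and the table does not distinguish similar actions. Hence equivalent pairs agree on being final, and they have the same set $N(\gamma)$ for similar actions. It follows that Lemma 9 also holds for pairs.

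Run Algorithm 1 on pairs, starting from $(\delta,z_0)$. Expand $(\gamma,z)$ by all steps with an action in $\mathit{Acts}(z)$, and accept if a final pair is kept. These steps form a finite set, which is computable by Lemma 5, and finality is decidable for the same reason. By Lemma 12, only finitely many classes of pairs occur, so the search terminates.

Every kept pair was found along a path from $(\delta,z_0)$. By the induction in the proof of Theorem 10, every pair on such a path is equivalent to a kept pair. So a final pair is kept iff a realization exists, and the path that led to it is one. ∎

## 7 Conclusion

We reproved the decidability of reachability and of program realization for clocked BATs with finitely many objects and complete initial information. Both results follow from one lemma about the order of countdowns: a wait only moves zero within this order, and the order after a reset is determined by the order before it. Our partition refines the one in [12], so the gain lies in the proof and we claim no smaller search space.

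The argument also allows two small extensions. Reset conditions may be arbitrary clocked formulas, since their independence of time was never used. Formulas may also contain diagonal comparisons $c-d\bowtie k$ with $k\in\{0,\dots,K\}$. Such a comparison says $0-d\bowtie k-c$, so (1) continues to hold.

## References

1. R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2):183–235, 1994.
2. V. Antimirov. Partial derivatives of regular expressions and finite automaton constructions. *Theoretical Computer Science* 155(2):291–319, 1996.
3. P. Bouyer, C. Dufourd, E. Fleury, and A. Petit. Updatable timed automata. *Theoretical Computer Science* 321(2–3):291–345, 2004.
4. P. Bouyer, P. Gastin, F. Herbreteau, O. Sankur, and B. Srivathsan. Zone-based verification of timed automata: extrapolations, simulations and what next? *FORMATS*, 2022. arXiv:2207.07479.
5. V. Bruyère, G. A. Pérez, G. Staquet, and F. W. Vaandrager. Automata with timers. 2023. arXiv:2305.07451.
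6. J. Claßen and G. Lakemeyer. A logic for non-terminating Golog programs. *KR*, 2008.
7. G. De Giacomo, Y. Lespérance, and H. J. Levesque. ConGolog, a concurrent programming language based on the situation calculus. *Artificial Intelligence* 121(1–2):109–169, 2000.
8. D. L. Dill. Timing assumptions and verification of finite-state concurrent systems. *Automatic Verification Methods for Finite State Systems*, LNCS 407, 1990.
9. J. Ferrante and C. Rackoff. A decision procedure for the first order theory of real addition with order. *SIAM Journal on Computing* 4(1):69–76, 1975.
10. D. Figueira, P. Hofman, and S. Lasota. Relating timed and register automata. 2010. arXiv:1011.6432.
11. P. Gastin, S. Mukherjee, and B. Srivathsan. Fast algorithms for handling diagonal constraints in timed automata. *CAV*, 2019. arXiv:1904.08590.
12. T. Hofmann, S. Schupp, and G. Lakemeyer. Decidable reasoning about time in finite-domain situation calculus theories. *TIME*, OASIcs 146, 11:1–11:24, 2026. arXiv:2402.03164.
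13. J. Ouaknine and J. Worrell. On the decidability and complexity of metric temporal logic over finite words. *Logical Methods in Computer Science* 3(1), 2007.
14. K. Quaas, M. Shirmohammadi, and J. Worrell. Revisiting reachability in timed automata. *LICS*, 2017. arXiv:1702.03450.
15. R. Reiter. *Knowledge in Action*. MIT Press, 2001.
16. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

## A Proofs

**Proof of Lemma 5.** The valuation enters $\psi$ only through the listed comparisons. No atom of a clocked formula contains a time variable or a term $\mathit{wait}(t)$. Quantifiers over time are therefore vacuous, and actions occur only in equalities whose sides are variables or ordinary action terms. Permuting the wait actions preserves all such equalities, and hence the truth of every subformula. In particular, similar actions give $\psi$ the same truth value.

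For rational $\nu$, evaluate $\psi$ recursively. An object quantifier ranges over the finite set $\mathcal O$. By the same symmetry, an action quantifier need only try the ordinary ground actions, the waits already assigned to variables, and one further wait. ∎

**Proof of Lemma 6.** Items 1 and 2 of Definition 2 fix the objects, actions, and situations up to isomorphism. There are finitely many ways to interpret the rigid symbols and the relational fluents at $S_0$, where all clocks are $0$. Each interpretation that satisfies $\mathcal D_0$ extends to a model of $\mathcal D$, because items 4–6 merely define $\mathit{Poss}$ and the later fluent values by recursion on action sequences. By completeness, exactly one interpretation satisfies $\mathcal D_0$, or none if $\mathcal D$ is unsatisfiable.

We find it by testing each in turn, evaluating $\mathcal D_0$ as in the preceding proof. (If one admits arbitrary real arithmetic in $\mathcal D_0$, then expanding the object and action quantifiers by domain closure turns this test into a first-order sentence about the ordered field $\mathbb R$. The truth of such sentences is decidable [16]. For clocked $\mathcal D_0$ this is not needed.)

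The second claim follows by induction on the action sequence. The state $z_0$ gives the fluent values in $S_0$. Suppose that $z$ gives the fluent values in an executable situation $\sigma$. By item 4, $\mathit{Poss}(\alpha,\sigma)$ holds iff $\alpha$ is possible in $z$. In that case, by items 5 and 6, the state reached from $z$ by $\alpha$ gives the fluent values in $\mathit{do}(\alpha,\sigma)$.

The last claim follows because every situation is a finite action sequence and the paths do not depend on the model. ∎

**Proof of Lemma 12.** We define finite sets $P(\delta)$ by recursion on the number of program operators in $\delta$, which substitution does not change. Write $\bar P(\delta)=P(\delta)\cup\{\delta\}$ and put
$$
\begin{aligned}
P(\beta)=P(\mathit{wait}())&=\{\mathit{nil}\}, & P(\phi?)&=\emptyset,\\
P(\delta_1\mid\delta_2)&=P(\delta_1)\cup P(\delta_2), & P(\pi x.\gamma)&=\textstyle\bigcup_{\rho\in\mathcal O}P(\gamma^x_\rho),\\
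P(\delta_1;\delta_2)&=(P(\delta_1);\delta_2)\cup P(\delta_2), & P(\gamma^*)&=P(\gamma);\gamma^*,\\
P(\delta_1\parallel\delta_2)&=\bar P(\delta_1)\parallel\bar P(\delta_2).
\end{aligned}
$$
By induction on the same measure, every transition from a member of $\bar P(\delta)$ leads into $P(\delta)$, whatever the situation and the action:

- An action or a wait leads to $\mathit{nil}$. Tests, including $\mathit{nil}$, have no transitions.
- For $\delta_1\mid\delta_2$ and $\pi x.\gamma$, each transition is a transition of a member of $\bar P(\eta)$ for one of the alternatives $\eta$. It leads into $P(\eta)$.
- For $\delta_1;\delta_2$, a program $\eta;\delta_2$ with $\eta\in\bar P(\delta_1)$ moves into $P(\delta_1);\delta_2$ or into $P(\delta_2)$. Members of $P(\delta_2)$ stay in $P(\delta_2)$.
- For $\gamma^*$, both $\gamma^*$ itself and each $\eta;\gamma^*$ with $\eta\in P(\gamma)$ move to some $\eta';\gamma^*$. Here $\eta'$ results from a transition of $\gamma$ or of $\eta$, so $\eta'\in P(\gamma)$.
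- For $\delta_1\parallel\delta_2$, one component moves within its set $\bar P(\delta_i)$ and the other is unchanged.

Hence every program obtained from $\delta$ lies in the finite set $\bar P(\delta)$. ∎
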